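\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\let\epsilon\varepsilon
\def\X{{\cal X}}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\M{\mathcal M}
\def\P{\mathcal P}
\def\K{\mathcal K}
\def\Baire{\mathcal N}
\def\E{{\bf E}}
\DeclareMathOperator{\capa}{Cap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{On General Methods for Finding Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of symbols from a finite alphabet is generated by an unknown member of a known class $\C$ of process measures, and each symbol has to be forecast from the preceding ones. It is known that the best asymptotic loss can be attained by a Bayesian predictor. The proofs start from a predictor that already attains it, and the problem of obtaining one from the class itself has remained open.

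We solve this problem for all Borel, and more generally analytic, classes. A transfinite recursion based on channel capacity yields a discrete prior that is exactly minimax optimal, on any prescribed scale of growth of the cumulative loss. It also yields a necessary and sufficient condition for predictability. We then show that no simpler kind of method exists. For every analytic model and every Borel map from classes to predictors, there are countable compact subclasses of the model on which the map gains nothing from knowing the subclass. This is so already for Bernoulli i.i.d.\ processes. Solomonoff's predictor can fail on a computable predictable class even with an arbitrary hyperarithmetic oracle, whereas the mixture of all hyperarithmetic measures is optimal for every effectively analytic class. Finally, the existence of a topology in which predictability means separability is independent of ZFC.
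\end{abstract}

\section{Introduction}
Symbols $x_1,x_2,\dots$ from a finite set $\X$ are revealed one at a time. Before each of them is revealed, a forecaster has to state its probability distribution. The data are generated by a measure $\mu$ about which it is only known that it belongs to a class $\C$. Neither independence nor stationarity is assumed.

Ryabko \cite{R10} posed the general problem of deciding, for an arbitrary $\C$, whether one predictor works for all of its members, and of finding such a predictor. He proved that it can always be sought among countable mixtures of members of $\C$. His proof converts a given predictor into a mixture, and so do its later refinements \cite{R17,R18}. None of them tells us what to do when only the class is given. A general method for constructing the prior is singled out in \cite{R18} as the most important remaining problem.

The contribution of this work is to give such a method and to determine how complicated any such method must be. The method is a transfinite recursion. It cannot be replaced by an algorithm, nor by any fixed countable combination of algorithms, limits and mixtures.

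The {\bf motivation} is that the known recipes succeed for different reasons on different classes. Capacity-achieving priors are asymptotically optimal for smooth parametric families. The class of stationary processes has the largest possible capacity, yet it is predictable by means of Markov approximations. Solomonoff's mixture \cite{Solomonoff} competes with all computable predictors. One would like to know whether a single recipe accounts for every case in which prediction is possible.

{\bf Prior work}.
In \cite{R10} it is shown that prediction in total variation is possible exactly for the classes that are separable in total variation. For expected average Kullback--Leibler (KL) divergence, that paper gives conditions that are sufficient but not necessary: separability with respect to the divergence, and sublinear channel capacity. It also asks whether separability in some topology could be necessary and sufficient. For a related mode of convergence, Noguchi \cite{Noguchi} characterizes learnable classes by the existence of a suitable countable family of conditioning rules.

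When all measures in $\C$ are concentrated on single sequences, the minimax average loss is, up to normalization, the packing dimension \cite{Tricot} of the set of these sequences \cite{AHLM}. Several of our arguments have their origin in this special case. The use of Baire's theorem to pass from box dimension to packing dimension is classical \cite{Falconer}. The packing dimension of a compact set is not a Borel function of the set \cite{MM}. Conidis \cite{Conidis} constructed an effectively closed set of packing dimension 0 and effective packing dimension 1, which in our terms is a predictable class on which Solomonoff's predictor fails. This is the closest precedent for our impossibility results. For Hausdorff dimension no such example exists \cite{Hitchcock}.

The other tools come from descriptive set theory. They are derivatives of Cantor--Bendixson type and coverings of analytic sets by closed sets \cite{Kechris,Solecki}, and the fact that a simply described countable closed set can have very complicated members \cite{Kreisel,CCSSW}. In learning theory, ordinal ranks and infinite trees were used for classification in \cite{BHMHY}, and a learning problem independent of ZFC was found in \cite{BHMSY}.

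{\bf The results.}
First, we construct a predictor for any class that is continuously parametrized by a Polish space. Every Borel class has such a parametrization. We remove from the class those open parts whose capacity is small, do the same with what is left, and continue until nothing changes. The predictor is a mixture of nearly capacity-achieving priors of the removed parts. Its asymptotic loss is within every upper semicontinuous bound that any predictor satisfies, and in particular it is minimax optimal (Theorem~\ref{th:con}). The only obstacle to prediction turns out to be an infinite tree, each node of which carries a finite family of large capacity (Theorem~\ref{th:tree}).

Second, we consider all Borel maps $\Phi$ that take a compact class to a predictor. Let $L(\mu,\rho)$ be the asymptotic loss of $\rho$ on $\mu$, and let $V(\M)$ be the minimax loss of a model $\M$. We prove (Theorem~\ref{th:no}) that for every analytic $\M$
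$$
\min_{\Phi\ \text{Borel}}\ \ \sup_{\substack{\C\subset\M\\ \text{countable, compact}}}\ \ \sup_{\mu\in\C}\ L(\mu,\Phi(\C))=V(\M).
$$
Each class $\C$ on the left-hand side has minimax loss 0, and our construction attains it. The right-hand side is what one gets by ignoring $\C$. Thus no Borel method can be guaranteed to profit from even this much prior knowledge.

Third, we show that one predictor, the mixture of all hyperarithmetic measures, is optimal for every effectively analytic class, and that no single level of the hyperarithmetic hierarchy suffices (Theorem~\ref{th:hyp}).

Last, we show that predictability has no Borel criterion (Theorem~\ref{th:crit}), and that the question of \cite{R10} about separability cannot be decided in ZFC (Theorem~\ref{th:sep}).

Section~\ref{s:pre} contains the definitions. Sections~\ref{s:con}--\ref{s:ch} present these four groups of results in turn, and Section~\ref{s:disc} discusses what is left open. Countable classes, Bernoulli processes and stationary processes serve as examples throughout.

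\section{Preliminaries}\label{s:pre}
Let $\X$ be a finite set containing $0$ and $1$, and write $x_{1..n}$ for $x_1,\dots,x_n$. Let $\P$ be the set of probability measures on $\X^\infty$, with the topology of convergence of the probabilities of all finite words. This space is compact and metrizable. A {\em class} is a subset of $\P$, and a {\em predictor} is an element of $\P$. A distribution on $\X^n$ is regarded as a predictor by continuing it with uniform i.i.d.\ symbols. Logarithms are natural, and $w_k:=1/(k(k+1))$ for $k\in\N=\{1,2,\dots\}$.

The expected cumulative KL divergence between the true and the predicted conditional probabilities equals
$$
d_n(\mu,\rho):=\sum_{x_{1..n}\in\X^n}\mu(x_{1..n})\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})}.
$$
It is nondecreasing in $n$ and lower semicontinuous in $(\mu,\rho)$.

A {\em rate} is a nondecreasing function $r:\N\to(0,\infty)$ that tends to infinity. The rate is fixed and, unless we specify it, arbitrary.
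\begin{definition}
The asymptotic loss of $\rho$ on $\mu$, and the minimax loss of a class $\C$, are
$$
L(\mu,\rho):=\limsup_{n\to\infty}\frac{d_n(\mu,\rho)}{r(n)},\qquad V(\C):=\inf_{\rho\in\P}\sup_{\mu\in\C}L(\mu,\rho).
$$
A class is {\em predictable} if $V(\C)=0$ for the rate $r(n)=n$.
\end{definition}
If $\rho\ge w\nu$ with $w>0$, then $d_n(\mu,\rho)\le d_n(\mu,\nu)-\log w$. Hence
\begin{equation}\label{eq:mix}
L\Big(\mu,\sum_k a_k\nu_k\Big)\le\inf_k L(\mu,\nu_k)
\end{equation}
for positive weights $a_k$ that sum to 1. It follows that the infimum in $V(\C)$ is attained, and that $V(\C)=0$ for every countable class. In particular, a class is predictable exactly when some $\rho$ predicts all of its members in expected average KL divergence, in the sense of \cite{R10}.

We will often use the closed sets
\begin{equation}\label{eq:F}
F_k(\rho,\epsilon):=\{\mu\in\P: d_n(\mu,\rho)\le\epsilon r(n)\text{ for all }n\ge k\},\qquad k\in\N.
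\end{equation}
Every $\mu$ with $L(\mu,\rho)<\epsilon$ belongs to one of them.

\begin{definition}[capacity]
For a finitely supported prior $W$ on $\P$, let $\rho_W:=\sum_\mu W(\mu)\mu$ and $I_n(W):=\sum_\mu W(\mu)d_n(\mu,\rho_W)$. For a nonempty class $A$, let $\capa_n(A)$ be the supremum of $I_n(W)$ over such priors on $A$, and let
$$
c(A):=\limsup_{n\to\infty}\frac{\capa_n(A)}{r(n)}.
$$
\end{definition}
The information $I_n(W)$ is the entropy of $\rho_W$ on $\X^n$ minus the average entropy of its components. It is therefore continuous in the weights and in the support points. Parts (i) and (ii) of the next lemma are a form of the redundancy--capacity theorem (see \cite{Gallager,R10}). Put $N_m:=\max(\{1\}\cup\{n:r(n)\le m\})$.

\begin{lemma}\label{l:cap} Let $A$ be a nonempty class.
\begin{itemize}
\item[(i)] $\capa_n(A)\le\sup_{\mu\in A}d_n(\mu,\rho)$ for every $\rho$. In particular, $c(A)\le\epsilon$ if $A\subset F_k(\rho,\epsilon)$.
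\item[(ii)] There is a finite mixture $\nu_{A,n}$ of members of $A$ with $d_n(\mu,\nu_{A,n})\le\capa_n(A)+1$ for all $\mu\in A$.
\item[(iii)] If $d_{N_m}(\mu,q_m)\le\epsilon m+1$ for all large $m$, then $L(\mu,\sum_m w_mq_m)\le\epsilon$. In particular, the mixture
$$
\nu_A:=\sum_{m\in\N} w_m\nu_{A,N_m}
$$
satisfies $L(\mu,\nu_A)\le c(A)$ for all $\mu\in A$.
\end{itemize}
\end{lemma}
\begin{proof}
{\em (i)} We have $\sum_\mu W(\mu)d_n(\mu,\rho)=I_n(W)+d_n(\rho_W,\rho)\ge I_n(W)$.

{\em (ii)} By continuity, $A$ and its closure have the same capacity. By compactness and Carath\'eodory's theorem, this capacity is attained by a finitely supported prior $W$ on the closure. The derivative of $I_n$ at $W$ in the direction of the point mass at $\mu\in A$ is $d_n(\mu,\rho_W)-I_n(W)$, and it cannot be positive. Replace each support point $\mu'$ of $W$ by a member of $A$ that is at least $\mu'/e$ on $\X^n$. The resulting mixture is at least $\rho_W/e$ on $\X^n$, as required.

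{\em (iii)} For $m=\lceil r(n)\rceil$ we have $n\le N_m$. So for large $n$ the divergence $d_n$ from the mixture is at most $\epsilon m+1-\log w_m=\epsilon r(n)+o(r(n))$. For the last claim, note that $\epsilon>c(A)$ implies $\capa_{N_m}(A)\le\epsilon r(N_m)\le\epsilon m$ for large $m$.
\end{proof}

A {\em Polish} space is a separable, completely metrizable space. A class is {\em analytic} if it equals $\{\mu_\theta:\theta\in\Theta\}$ for a Polish space $\Theta$ and a continuous map $\theta\mapsto\mu_\theta$. All Borel classes are analytic, and so are all images of Borel subsets of Polish spaces under Borel parametrizations.

Let $\Baire$ be the space of infinite sequences $p=(p_0,p_1,\dots)$ of nonnegative integers. An {\em integer tree} is a nonempty set $S$ of finite sequences of nonnegative integers that is closed under taking prefixes. The set of its infinite paths is denoted $[S]$. We use Baire's category theorem and the following facts \cite[13.7, 12.2, 27.1]{Kechris}.
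\begin{itemize}
\item[(D1)] Every Borel subset of a Polish space is a one-to-one continuous image of a closed subset of $\Baire$.
\item[(D2)] A Borel measurable map from an arbitrary subspace of a Polish space into a Polish space extends to a Borel map on the whole space.
\item[(D3)] The set of integer trees $S$ with $[S]=\emptyset$ is not Borel.
\end{itemize}

\section{Constructing an optimal predictor}\label{s:con}
Let $\C=\{\mu_\theta:\theta\in\Theta\}$ be a nonempty analytic class, and let $U_1,U_2,\dots$ be a base of open sets of $\Theta$. For $A\subset\Theta$, the symbols $c(A)$ and $\nu_A$ refer to the class $\{\mu_\theta:\theta\in A\}$.

\begin{definition}[the construction]\label{def:con}
For a rational $\epsilon>0$, define closed sets $K^\epsilon_\alpha$, indexed by ordinals, as follows. Let $K^\epsilon_0:=\Theta$. Given $K^\epsilon_\alpha$, call a nonempty set $U_i\cap K^\epsilon_\alpha$ a {\em piece} if
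$$
c(U_i\cap K^\epsilon_\alpha)<\epsilon,
$$
and obtain $K^\epsilon_{\alpha+1}$ by removing all these pieces from $K^\epsilon_\alpha$. At limit ordinals take intersections.
\end{definition}
Once $U_i$ has produced a piece, it is disjoint from all the later sets. So for each $\epsilon$ it produces at most one piece, which we denote $A_{i,\epsilon}$. It follows that the sets stop changing at a countable ordinal. Their final value $K^\epsilon$ is called the {\em kernel}. Since $c$ is monotone and nothing more can be removed,
\begin{equation}\label{eq:ker}
c(G)\ge\epsilon\quad\text{for every nonempty relatively open }G\subset K^\epsilon.
\end{equation}
Enumerate the positive rationals as $\epsilon_1,\epsilon_2,\dots$, and define
\begin{equation}\label{eq:nu}
\nu\ \propto\ \sum_{i,j}w_iw_j\,\nu_{A_{i,\epsilon_j}},\qquad\quad \delta(\theta):=\inf\{\epsilon_j:\theta\notin K^{\epsilon_j}\}.
\end{equation}
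The sum is over the pieces that exist, and $\inf\emptyset=\infty$. If there are no pieces at all, let $\nu$ be any member of $\C$. Thus $\nu$ is a Bayesian predictor with a discrete prior on $\C$. Its definition uses only capacities and nearly capacity-achieving priors of parts of the class.

\begin{theorem}\label{th:con}
The function $\delta$ is upper semicontinuous, and the following hold.
\begin{itemize}
\item[(i)] $L(\mu_\theta,\nu)\le\delta(\theta)$ for every $\theta\in\Theta$.
\item[(ii)] Let $\rho$ be any predictor, and let $f:\Theta\to[0,\infty]$ be an upper semicontinuous function with $L(\mu_\theta,\rho)\le f(\theta)$ for all $\theta$. Then $\delta\le f$.
\item[(iii)] $\sup_{\mu\in\C}L(\mu,\nu)=V(\C)$. The kernel $K^\epsilon$ is empty if $\epsilon>V(\C)$ and nonempty if $\epsilon<V(\C)$.
\end{itemize}
In particular, for $r(n)=n$, the class $\C$ is predictable if and only if all the kernels are empty, and then $\nu$ predicts every member of $\C$.
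\end{theorem}
The idea is that a good predictor covers the class by countably many closed sets of small capacity. We do not know these sets. However, Baire's theorem guarantees that one of them contains an open part of whatever has not yet been removed, so the construction cannot get stuck.
\begin{proof}
The set $\{\delta<a\}$ is the union of the open sets $\Theta\setminus K^{\epsilon_j}$ with $\epsilon_j<a$. So $\delta$ is upper semicontinuous.

{\em (i)} If $\theta\notin K^\epsilon$, then $\theta$ belongs to a piece $A=A_{i,\epsilon}$. By~(\ref{eq:mix}) and Lemma~\ref{l:cap}(iii),
$$
L(\mu_\theta,\nu)\le L(\mu_\theta,\nu_A)\le c(A)<\epsilon.
$$

{\em (ii)} It is enough to show that $f(\theta_0)<\epsilon$ implies $\theta_0\notin K^\epsilon$. Suppose that $\theta_0\in K^\epsilon$, and take $\epsilon'$ with $f(\theta_0)<\epsilon'<\epsilon$. The set $G:=K^\epsilon\cap\{f<\epsilon'\}$ is a nonempty open subset of the Polish space $K^\epsilon$. It is covered by the closed sets $\{\theta:\mu_\theta\in F_k(\rho,\epsilon')\}$, $k\in\N$. By Baire's theorem, one of them contains a nonempty relatively open set $G'\subset G$. Lemma~\ref{l:cap}(i) gives $c(G')\le\epsilon'$, which contradicts~(\ref{eq:ker}).

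{\em (iii)} Apply (ii) to a minimax predictor and to the constant function $f=V(\C)$. This gives $\delta\le V(\C)$, so $\nu$ is minimax by (i). The proof of (ii) also shows that $K^\epsilon=\emptyset$ for $\epsilon>V(\C)$. Conversely, if $K^\epsilon=\emptyset$ then $V(\C)\le\epsilon$ by (i).
\end{proof}

{\noindent\bf Example: countable classes.} If $\Theta=\N$ with the discrete topology, then every singleton is a piece. The construction ends after one step and returns a mixture of all members of the class.

{\noindent\bf Example: Bernoulli and Markov processes.} Let $r(n)=\log(n+1)$. Parametrize the binary Markov processes of order $k\ge0$, with uniform initial distribution, by the cube $[0,1]^{2^k}$. Let $\Theta$ be the disjoint union of these cubes. Every nonempty open subset of the $k$th cube has capacity $(2^{k-1}+o(1))\log n$ \cite{Krichevsky,Rissanen}. Hence $\delta=2^{k-1}$ on this cube, which is the familiar half of the number of parameters. The minimax loss of the whole class is infinite, but part (ii) of the theorem is still informative. For the Bernoulli processes alone, $V=1/2$.

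{\noindent\bf Example: stationary processes.} Let $r(n)=n$, and let $\Theta$ be the compact set of all stationary measures. Write $h(\mu)$ for the entropy rate. We claim that $h\ge j\epsilon$ on $K^\epsilon_j$ for every integer $j\ge0$.

Suppose that this holds for $j$, and let $\mu\in K^\epsilon_j$ satisfy $h(\mu)<a<(j+1)\epsilon$. There is a Markov measure $\lambda$ of some order $k$, positive on all words, with $-\E_\mu\log\lambda(x_{k+1}|x_{1..k})<a$. This inequality persists in a basic neighbourhood $U$ of $\mu$. Every $\mu'\in U\cap K^\epsilon_j$ has entropy at least $nj\epsilon$ on $\X^n$, so $d_n(\mu',\lambda)\le(a-j\epsilon)n+O(1)$ uniformly in $\mu'$. By Lemma~\ref{l:cap}(i) the set $U\cap K^\epsilon_j$ is a piece, which proves the claim for $j+1$.

Thus the construction removes the stationary processes in order of increasing entropy, in at most $1+\epsilon^{-1}\log|\X|$ steps. It succeeds although the capacity of the whole class grows linearly.

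\medskip
A nonempty kernel can be turned into an obstacle that does not refer to the parametrization.
\begin{definition}[$\epsilon$-tree]
Let $T$ be a rooted tree in which each node $s$ has a finite number $k_s\ge2$ of children, numbered $0,\dots,k_s-1$. Let $b\mapsto\mu_b$ be a continuous map from the infinite branches of $T$ into $\C$. We call this an {\em $\epsilon$-tree in $\C$} if each node $s$ has a horizon $n_s$, not smaller than its depth, with the following property. However one picks a branch $b_i$ through each child $i$ of $s$,
$$
\capa_{n_s}(\{\mu_{b_0},\dots,\mu_{b_{k_s-1}}\})>\epsilon r(n_s).
$$
\end{definition}
Call a child of $s$ {\em bad for $\rho$} if $d_{n_s}(\mu_b,\rho)>\epsilon r(n_s)$ for every branch $b$ through this child. Every node has a bad child. Otherwise we could pick through each child a branch that violates the inequality, contradicting Lemma~\ref{l:cap}(i). Since the horizons tend to infinity along every branch,
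\begin{equation}\label{eq:bad}
L(\mu_b,\rho)\ge\epsilon\quad\text{if $b$ passes through infinitely many children that are bad for $\rho$.}
\end{equation}

\begin{theorem}\label{th:tree}
If a class $\C$ contains an $\epsilon$-tree, then $V(\C)\ge\epsilon$. If $\C$ is analytic and $0<\epsilon<V(\C)$, then $\C$ contains an $\epsilon$-tree. Thus, for $r(n)=n$, an analytic class is predictable if and only if it contains no $\epsilon$-tree with $\epsilon>0$.
\end{theorem}
\begin{proof}
The first statement follows from~(\ref{eq:bad}). For the second, take a rational $\epsilon'$ with $\epsilon<\epsilon'<V(\C)$, and fix a complete metric on the nonempty kernel $K:=K^{\epsilon'}$. We build the tree together with nonempty relatively open sets $G_s\subset K$, starting with $K$ at the root.

Let $s$ have depth $l$. By~(\ref{eq:ker}) there are a horizon $n_s\ge l$ and a prior on finitely many points $\theta_0,\dots,\theta_{k_s-1}\in G_s$ whose information at time $n_s$ exceeds $\epsilon r(n_s)$. Necessarily $k_s\ge2$. By continuity, the points $\theta_i$ have neighbourhoods $G_{si}$ in $K$ such that the inequality persists when each $\theta_i$ is moved within $G_{si}$. Choose them of diameter at most $2^{-l}$ and with closures inside $G_s$.

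Along each branch $b$, the sets $G_s$ have exactly one common point $\theta_b$, and it depends continuously on $b$. The measures $\mu_b:=\mu_{\theta_b}$ form an $\epsilon$-tree.
\end{proof}

\section{No Borel method can use the class}\label{s:no}
It is natural to ask for a construction without ordinals. To make the question precise we consider compact classes, for which there is no doubt about what it means to know the class. A compact class $\C$ is determined by the sets $\C^n$ of the restrictions of its members to $\X^n$. Let $\K$ be the space of nonempty compact classes, with the Hausdorff metric.
\begin{definition}
A {\em Borel method} is a Borel measurable map $\Phi:\K\to\P$.
\end{definition}
This notion is very wide. Borel maps are closed under composition, pointwise limits and countable mixtures. By (D2), it makes no difference if the method is only defined on some of the classes, such as the predictable ones. Every algorithm that computes a predictor from approximations to the sets $\C^n$ is continuous on its domain, and so it is a Borel method. This remains true if the algorithm has access to an arbitrary fixed oracle.

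\begin{theorem}\label{th:no}
Let $\M$ be an analytic class, let $0<\epsilon<V(\M)$, and let $\Phi$ be a Borel method. Then there are a countable compact class $\C\subset\M$ and a measure $\mu\in\C$ such that
$$
L(\mu,\Phi(\C))\ge\epsilon.
$$
\end{theorem}
The bound is sharp, since the constant method that always returns a minimax predictor for $\M$ has loss at most $V(\M)$. In contrast, the construction of Section~\ref{s:con}, applied with $\Theta=\C$, has loss 0 on every countable compact class.

The idea of the proof is as follows. We would like $\C$ to contain a branch of an $\epsilon$-tree that keeps moving to children that are bad for $\Phi(\C)$. Which children are bad cannot be found out in finite time. However, the value of a Borel map has a unique certificate, an infinite sequence of integers, and every false certificate is refuted by a finite part of it. We let each branch announce a certificate in unary and make the moves that this certificate prescribes. Only one branch can go on announcing forever. All the others stall, and there are countably many of them. It remains to deal with the circularity, since $\C$ is defined in terms of $\Phi(\C)$. This is done by a diagonal argument.

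\begin{proof}
Fix an $\epsilon$-tree $T$ in $\M$, given by Theorem~\ref{th:tree}, and enumerate its nodes as $s_0,s_1,\dots$. A path from the root is written as the sequence of the numbers of the children it visits.

\noindent{\em Step 1: a class for each integer tree.}
Consider finite paths that are prefixes of sequences of the form
\begin{equation}\label{eq:path}
0^{u_0}\,1\,a_0\ \ 0^{u_1}\,1\,a_1\ \ 0^{u_2}\,1\,a_2\ \dots
\end{equation}
Reading from the left determines the role of each move. We call the moves $a_j$ {\em free}, and we say that $u_j$ is {\em announced} by the 1 that follows $0^{u_j}$. Let $S$ be an integer tree. A path of this form that has announced $u=(u_0,\dots,u_{l-1})$ is {\em legal for $S$} if
\begin{itemize}
\item[(a)] $u\in S$, and
\item[(b)] whenever it has made a free move at a node $s_i$ with $2i<l$, this move equals $u_{2i}\bmod k_{s_i}$.
\end{itemize}
Prefixes of legal paths are legal. Every legal path also has a legal extension. If the next move is not free, take $0$. If it is free, take the move prescribed by (b), or any move if none is prescribed.

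Let $B_S$ be the set of branches all of whose prefixes are legal, and let $\C_S:=\{\mu_b:b\in B_S\}$. These sets are nonempty and compact. The prefixes of $B_S$ of a given length are exactly the legal paths of that length, and they depend on the membership in $S$ of finitely many sequences. Hence the map $S\mapsto\C_S$ is continuous.

A branch in $B_S$ that makes finitely many announcements ends with zeros, so there are countably many such branches. A branch in $B_S$ that makes infinitely many announces some $p\in[S]$. By (b), its free move at any node $s_i$ is then $p_{2i}\bmod k_{s_i}$. So this branch is determined by $p$, and we denote it $b(p)$. Conversely, $b(p)\in B_S$ for every $p\in[S]$. In particular,
\begin{equation}\label{eq:one}
\text{if $[S]=\{p\}$, then $\C_S$ is countable and contains $\mu_{b(p)}$.}
\end{equation}

{\em Step 2: the adversary is Borel.}
Consider pairs $(\sigma,u)$ of a binary word and a sequence of nonnegative integers of the same length. Let $Z$ be the collection of all nonempty sets of such pairs that are closed under taking prefixes. Enumerating the pairs identifies $Z$ with a closed subset of $\{0,1\}^\infty$. Thus each $z\in Z$ is both a set of pairs and a binary sequence, and we can define the integer tree
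$$
S_z:=\{u:(z_{1..|u|},u)\in z\}.
$$
The map $z\mapsto S_z$ is continuous, so $z\mapsto\rho_z:=\Phi(\C_{S_z})$ is Borel.

Define $g(z)\in\Baire$ by letting $g(z)_i$ be the number of the first child of $s_i$ that is bad for $\rho_z$. The set of predictors for which a given child is bad is open, because $d_n$ is lower semicontinuous and the set of branches through the child is compact. Therefore $g$ is a Borel map, and its graph is a Borel subset of $\{0,1\}^\infty\times\Baire$.

{\em Step 3: certificates.}
By (D1), the graph of $g$ equals $f(E)$, where $E\subset\Baire$ is closed and $f$ is continuous and one-to-one on $E$. For $p\in\Baire$, let $p^{\rm even}$ and $p^{\rm odd}$ be the sequences of its even-numbered and odd-numbered entries. The set
$$
F:=\{(z,p): p^{\rm odd}\in E,\ f(p^{\rm odd})=(z,p^{\rm even})\}
$$
is closed in $\{0,1\}^\infty\times\Baire$. For each $z\in Z$ there is exactly one $p$ with $(z,p)\in F$, and this $p$ satisfies $p_{2i}=g(z)_i$ for all $i$.

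{\em Step 4: the diagonal argument.}
Let $z^*\in Z$ be the set of all finite prefixes of elements of $F$. Since $F$ is closed, $p\in[S_{z^*}]$ if and only if $(z^*,p)\in F$. So $[S_{z^*}]$ consists of a single sequence $p^*$, and $p^*_{2i}=g(z^*)_i$ for all $i$.

By~(\ref{eq:one}), the compact class $\C:=\C_{S_{z^*}}$ is countable and contains $\mu:=\mu_{b(p^*)}$. Each of the infinitely many free moves of $b(p^*)$ goes to a child that is bad for $\rho_{z^*}=\Phi(\C)$. By~(\ref{eq:bad}), $L(\mu,\Phi(\C))\ge\epsilon$.
\end{proof}

{\noindent\bf Example: deterministic sequences.} Let $r(n)=n$, and let $\M$ consist of the measures concentrated on single sequences, so that $V(\M)=\log|\X|$. On predictable compact classes, no Borel method has a better guarantee than assigning equal probabilities to all symbols. The measure $\mu$ given by the theorem is not predicted in total variation either. Indeed, that would require its sequence to be an atom of $\Phi(\C)$, which would make $d_n$ bounded.

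{\noindent\bf Example: Bernoulli i.i.d.\ processes.} Suppose that the bias of a coin is known to lie in a given countable closed subset of $[0,1]$. Some predictor has bounded cumulative loss for each such bias. Yet for every Borel method and every $\epsilon<1/2$ there are such a set and a bias in it for which the method loses at least $\epsilon\log n$ for infinitely many $n$. The Laplace predictor, which knows nothing about the set, loses at most $\frac12\log n+O(1)$ for each bias in $(0,1)$.

{\noindent\bf Example: stationary processes.} For every predictor and every function that is $o(n)$, there is a stationary process whose cumulative loss exceeds this function infinitely often \cite{Shields}. So the stationary processes have $V=\infty$ for every rate $r(n)=o(n)$. Hence no Borel method guarantees any fixed sublinear bound on the cumulative loss, even on countable compact classes of stationary processes.

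{\noindent\bf Example: randomization does not help.} Let $\Phi(\C,\omega)$ be jointly Borel in $\C$ and a random seed $\omega$. Apply the theorem to the method $\bar\Phi(\C):=\E_\omega\Phi(\C,\omega)$, and write $\bar\rho$ and $\rho_\omega$ for the predictors obtained on the resulting class. If some $d_n(\mu,\bar\rho)$ is infinite, then so is $d_n(\mu,\rho_\omega)$, almost surely. Otherwise, Jensen's inequality gives
$$
\E_\omega\exp\big(d_n(\mu,\bar\rho)-d_n(\mu,\rho_\omega)\big)\le\E_\omega\E_\mu\frac{\rho_\omega(x_{1..n})}{\bar\rho(x_{1..n})}=1.
$$
Take times $n_j$ with $r(n_j)\ge j^2$ along which the upper limit $L(\mu,\bar\rho)$ is approached. By the Borel--Cantelli lemma, almost surely $d_{n_j}(\mu,\rho_\omega)\ge d_{n_j}(\mu,\bar\rho)-j$ for all large $j$. So $L(\mu,\rho_\omega)\ge\epsilon$ with probability 1.

\medskip
The difficulty lies in having to be good at all large times. If infinitely many times are enough, then an algorithm exists. The argument is the compactness argument used for Hausdorff dimension in \cite{Hitchcock}.
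\begin{theorem}\label{th:inf}
Let $r$ be computable. There is an algorithm which, given a rational $\epsilon>V(\C)$ and arbitrarily accurate finite approximations to the sets $\C^n$ of a compact class $\C$, computes a predictor $\nu$ with $\liminf_n d_n(\mu,\nu)/r(n)\le\epsilon$ for all $\mu\in\C$.
\end{theorem}
\begin{proof}
For each $m$, find $l\ge m$ with $r(l)>m$. Then search for an integer $N\ge l$ and a positive rational distribution $q_m$ on $\X^N$ such that
$$
\max_{\mu\in\C}\ \min_{l\le n\le N}\big(d_n(\mu,q_m)-\epsilon r(n)\big)<0.
$$
The left-hand side can be computed to any precision, so the search ends if such a pair exists. To see that it does, take a minimax predictor $\rho$. By~(\ref{eq:mix}) we may assume that it is positive on all words. The open sets $\{\mu:d_n(\mu,\rho)<\epsilon r(n)\}$, $n\ge l$, cover $\C$. So finitely many of them do, and any close enough rational approximation of $\rho$ will serve as $q_m$.

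Let $\nu:=\sum_m w_mq_m$. For every $\mu\in\C$ and every $m$ there is $n\ge m$ with $r(n)>m$ and
$$
d_n(\mu,\nu)\le\epsilon r(n)-\log w_m\le\epsilon r(n)+2\log(r(n)+1).\qedhere
$$
\end{proof}

\section{One predictor for all describable classes}\label{s:hyp}
A class that arises in practice has a finite description. One may hope that Solomonoff's predictor is optimal for every such class. In this section we identify the predictor that does have this property.

We use the standard notions of effective descriptive set theory \cite{Moschovakis}. A condition is {\em arithmetical} if it is built from computable conditions using quantifiers over integers. Conditions on a measure $\mu$ may refer to the inequalities $\mu(x_{1..n})>q$ with rational $q$. A set is {\em effectively analytic}, or $\Sigma^1_1$, if it is defined by an arithmetical condition preceded by an existential quantifier over $\Baire$. It is $\Pi^1_1$ if its complement is $\Sigma^1_1$. For example, the classes of stationary, ergodic, hidden Markov and renewal processes are all effectively analytic.

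A set of integers is {\em hyperarithmetic} if it is both $\Sigma^1_1$ and $\Pi^1_1$. Equivalently, it is computable from the halting problem iterated along some computable ordinal. A measure is hyperarithmetic if the set of true inequalities $\mu(x_{1..n})>q$ is. Anything defined arithmetically from a hyperarithmetic object is hyperarithmetic. There are countably many hyperarithmetic measures, and we let $H$ be a mixture of all of them with arbitrary positive weights.

We need four known facts. The first three are in \cite[4D.3, 4B.5, 4A.7]{Moschovakis}, and for the last see \cite{HKL}.
\begin{itemize}
\item[(E1)] If $R(\mu,\nu)$ is $\Pi^1_1$, then so is the condition ``$R(\mu,\nu)$ for some hyperarithmetic $\nu$.''
\item[(E2)] If $R\subset\N\times\N$ is $\Pi^1_1$ and for every $m$ there is $q$ with $R(m,q)$, then $q$ can be chosen as a hyperarithmetic function of $m$.
\item[(E3)] A set that is both $\Sigma^1_1$ and $\Pi^1_1$ is a one-to-one computable image of $[S]$, for some decidable integer tree $S$.
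\item[(E4)] Baire's theorem holds in the Gandy--Harrington topology, which has the $\Sigma^1_1$ sets as a base. So if a nonempty $\Sigma^1_1$ class is covered by countably many closed sets, then it has a nonempty $\Sigma^1_1$ subclass contained in one of them.
\end{itemize}

\begin{theorem}\label{th:hyp}\mbox{}
\begin{itemize}
\item[(i)] For every effectively analytic class $\C$ and every computable rate, $\sup_{\mu\in\C}L(\mu,H)=V(\C)$. Moreover, if some measure predicts every $\mu\in\C$ in total variation, then so does $H$.
\item[(ii)] Let $r(n)=n$. For every hyperarithmetic predictor $\rho$ there is a closed set $Y\subset\X^\infty$ with the following properties. The set of its finite prefixes is decidable. All of its members except one are eventually 0. On the remaining member, $\rho$ has asymptotic loss at least $\log|\X|$.
\end{itemize}
\end{theorem}
The set $Y$ in (ii) is countable, and hence predictable. Part (ii) applies to the normalized Solomonoff predictor with any hyperarithmetic oracle. The proof of (i) follows the pattern of the usual proof of the effective perfect set theorem.
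\begin{proof}
{\em (i), KL divergence.} Fix a rational $\epsilon>V(\C)$ and a minimax predictor $\rho$. By (E1), the class
$$
A:=\{\mu\in\C: L(\mu,\nu)>\epsilon\text{ for every hyperarithmetic }\nu\}
$$
is $\Sigma^1_1$. Suppose that it is nonempty. It is covered by the closed sets $F_k(\rho,\epsilon)$, so by (E4) one of them contains a nonempty $\Sigma^1_1$ class $B\subset A$.

For all large $m$ there is a rational distribution $q$ on $\X^{N_m}$ such that
\begin{equation}\label{eq:sel}
d_{N_m}(\mu,q)\le\epsilon m+1\quad\text{for all }\mu\in B,
\end{equation}
namely, any $q\ge\rho/e$. Condition~(\ref{eq:sel}) does not mention $\rho$, and it is $\Pi^1_1$ in $(m,q)$. By (E2) there is a hyperarithmetic sequence $q_m$ that satisfies it for all large $m$. The measure $\sum_m w_mq_m$ is then hyperarithmetic, and by Lemma~\ref{l:cap}(iii) its loss on $B$ is at most $\epsilon$. This contradicts $B\subset A$. So $A$ is empty, and~(\ref{eq:mix}) gives $L(\mu,H)\le\epsilon$ on $\C$.

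{\em (i), total variation.} Let $v_n$ be the total variation distance between restrictions to $\X^n$, so that $v=\sup_nv_n$ is the total variation distance. A class that can be predicted in total variation is separable with respect to $v$ \cite{R10}. Fix a rational $\epsilon>0$, and let $A$ be the $\Sigma^1_1$ class of those $\mu\in\C$ that have $v(\mu,\nu)>2\epsilon$ for every hyperarithmetic $\nu$. It is covered by countably many balls $\{v(\cdot,\mu')\le\epsilon\}$, which are closed in $\P$.

If $A$ is nonempty, then one of these balls contains a nonempty $\Sigma^1_1$ class $B\subset A$. As above, (E2) gives a hyperarithmetic sequence of rational distributions $q_n$ with $v_n(\mu,q_n)\le2\epsilon$ for all $\mu\in B$. This sequence has a limit point $\nu$ that is arithmetical in it, obtained by successive bisection. Then $v(\mu,\nu)\le2\epsilon$ on $B$, a contradiction.

So every $\mu\in\C$ is a limit in total variation of hyperarithmetic measures. It is therefore absolutely continuous with respect to $H$, and $H$ predicts it in total variation by \cite{BD}.

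{\em (ii)} Let $T$ be the tree whose root is the empty word and whose nodes at depth $l\ge1$ are the words of length $l!$. The children of a word are its extensions, in lexicographic order with the extension by zeros first. Enumerate the nodes computably as $s_0,s_1,\dots$. Let $g_i$ be the number of the first child of $s_i$ of least $\rho$-probability. The sequence $g$ is hyperarithmetic.

Apply (E3) to $\{g\}$, and interleave $g$ with its preimage as in Step~3 of the proof of Theorem~\ref{th:no}. This gives a decidable integer tree $S$ with $[S]=\{p\}$ and $p^{\rm even}=g$. Let $Y$ be the set $B_S$ of Step~1 of that proof. Legality is decidable and legal paths can always be extended, so the set of prefixes of $Y$ is decidable. All members of $Y$ other than $y:=b(p)$ end with zeros. After a free move made at depth $l\ge1$ we have
$$
\rho(y_{1..(l+1)!})\le|\X|^{-((l+1)!-l!)}.
$$
There are infinitely many such moves, so the loss of $\rho$ on $y$ is at least $\log|\X|$.
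\end{proof}

\section{Criteria for predictability}\label{s:ch}
Theorems~\ref{th:con} and~\ref{th:tree} give necessary and sufficient conditions for predictability. We now ask whether they can be replaced by conditions of the two simpler kinds studied in \cite{R10}.

\subsection{Conditions on the finite-dimensional distributions}
The sets $\C^n$ do not determine a general class, so they cannot be expected to determine its predictability. For compact classes this objection disappears. Nevertheless, no formula made of countably many operations on these sets is a criterion, and there is no countable bound on the length of our construction. For deterministic sequences, part (i) below corresponds to the result of \cite{MM}.
\begin{theorem}\label{th:crit}
Let $\M$ be an analytic class, and let $\epsilon$ be a rational number with $0<\epsilon<V(\M)$.
\begin{itemize}
\item[(i)] Every Borel subset of $\K$ that contains all nonempty countable compact subclasses of $\M$ also contains a class $\C\subset\M$ with $V(\C)\ge\epsilon$.
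\item[(ii)] For every countable ordinal $\alpha$ there is a countable compact class $\C\subset\M$ for which the construction, applied with $\Theta=\C$, has $K^\epsilon_\alpha\ne\emptyset$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix an $\epsilon$-tree in $\M$.

{\em (i)} Define $\C'_S$ in the same way as $\C_S$ in the proof of Theorem~\ref{th:no}, but without condition (b). The map $S\mapsto\C'_S$ is again continuous. If $[S]=\emptyset$, then every legal branch ends with zeros, so $\C'_S$ is countable. If $p\in[S]$, then for any $\rho$ there is a legal branch that announces $p$ and makes all its free moves to children that are bad for $\rho$. So $V(\C'_S)\ge\epsilon$ by~(\ref{eq:bad}). If the statement failed for some Borel set, its preimage would be exactly $\{S:[S]=\emptyset\}$, contradicting (D3).

{\em (ii)} A point of $K^\epsilon_\beta$ belongs to $K^\epsilon_{\beta+1}$ if and only if $c(U\cap K^\epsilon_\beta)\ge\epsilon$ for all of its neighbourhoods $U$. So enlarging the class can only enlarge the sets $K^\epsilon_\beta$. We prove by induction on $\alpha$ that the required class can be formed from a countable compact set of branches through any given node $s$. For $\alpha=0$ take one branch.

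For $\alpha>0$, choose ordinals $\alpha_1\le\alpha_2\le\dots<\alpha$ with $\sup_k(\alpha_k+1)=\alpha$. Through each child of the node $t_k:=s0^k1$ take a set of branches for $\alpha_k$, and add the branch $b:=s0^\infty$. The union is countable and compact. Let $\beta<\alpha$. For all large $k$, the set $K^\epsilon_\beta$ contains the measure of a branch through each child of $t_k$. These measures have capacity greater than $\epsilon r(n_{t_k})$ at time $n_{t_k}$, and they converge to $\mu_b$ uniformly as $k\to\infty$. Since $K^\epsilon_\beta$ is closed, it follows that $\mu_b\in K^\epsilon_{\beta+1}$. This holds for every $\beta<\alpha$, so $\mu_b\in K^\epsilon_\alpha$.
\end{proof}

\subsection{Separability}
From now on $r(n)=n$. If the topology may depend on the class, then separability can be arranged at will. So the question of \cite{R10} is whether one topology on $\P$ serves for all classes.
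\begin{theorem}\label{th:sep}
Consider the statement: ``there is a topology on $\P$ in which a class is separable, as a subspace, if and only if it is predictable.'' Under the continuum hypothesis it is true, and the topology can be given by a metric. Under Martin's axiom and the negation of the continuum hypothesis it is false. Hence, if ZFC is consistent, the statement is independent of ZFC.
\end{theorem}
\begin{proof}
{\em The continuum hypothesis.} Enumerate $\P$ as $\rho_\alpha$, $\alpha<\omega_1$. Let $\alpha(\mu)$ be the least $\alpha$ with $L(\mu,\rho_\alpha)=0$. It exists because $L(\mu,\mu)=0$. If $\rho_\beta$ predicts every member of $\C$, then $\alpha(\cdot)\le\beta$ on $\C$, so $\alpha(\cdot)$ takes countably many values there. Conversely, if it takes countably many values on $\C$, then $\C$ is predictable by~(\ref{eq:mix}).

Let $\Delta_0\le1$ be a metric for the usual topology of $\P$. Put $\Delta(\mu,\mu'):=\Delta_0(\mu,\mu')$ if $\alpha(\mu)=\alpha(\mu')$, and $\Delta(\mu,\mu'):=1$ otherwise. This is a metric. Every class is separable with respect to $\Delta_0$. So a class is separable with respect to $\Delta$ exactly when $\alpha(\cdot)$ takes countably many values on it.

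{\em Martin's axiom.} Under this axiom and the negation of the continuum hypothesis, a union of $\aleph_1$ Lebesgue null sets is null. By a theorem of Bartoszy\'nski \cite[Section 2.3]{BJ}, this has the following consequence. For any $\aleph_1$ functions from $\N$ to a countable set there are sets $Q_n$ with $|Q_n|\le n^2$ such that each of these functions $f$ has $f(n)\in Q_n$ for all large $n$.

Given a class of size $\aleph_1$, assign to each member $\mu$ rational distributions $f_\mu(n)\ge\mu/2$ on $\X^n$. We may assume that each $Q_n$ is a nonempty set of distributions on $\X^n$. The predictor $\rho:=\sum_nw_n|Q_n|^{-1}\sum_{q\in Q_n}q$ satisfies $d_n(\mu,\rho)\le4\log n+O(1)$ for each member $\mu$. So every class of size $\aleph_1$ is predictable.

Suppose that the required topology exists. The class $\P$ is not predictable, so it is not separable. Hence we can choose measures $\mu_\alpha$, $\alpha<\omega_1$, each outside the closure of the preceding ones. Every countable subset of this class precedes some $\mu_\alpha$, so the class is not separable. But it is predictable, a contradiction.
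\end{proof}

{\noindent\bf Example: a class whose predictability is undecidable.} The assumption of analyticity cannot be removed from Theorem~\ref{th:tree}. The following example adapts the one given by Slaman \cite{Slaman} for Hausdorff dimension. There is a largest $\Pi^1_1$ set $Y$ of binary sequences without a perfect subset. It consists of constructible sequences, it is closed under Turing equivalence, and every constructible sequence is computable from a member of $Y$ \cite{Kechris75}. Regard $Y$ as a class of deterministic measures.

It is consistent with ZFC that only countably many sequences are constructible, and then $Y$ is predictable. It is also consistent that all of them are. In that case, given $\rho$, take $z\in Y$ that computes, for each word, one of the symbols $0,1$ whose conditional $\rho$-probability is at most $1/2$. Let $y$ carry the bits of $z$ at the positions $2^k$, and let it take this unlikely symbol at all other positions. Then $y$ is Turing equivalent to $z$, so $y\in Y$, and the loss of $\rho$ on $y$ is at least $\log2$. Thus $Y$ is not predictable. Yet it contains no $\epsilon$-tree, since all of its compact subclasses are countable.

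\section{Discussion}\label{s:disc}
For analytic classes, the problem of finding a predictor has a two-sided answer. An optimal prior can always be obtained from capacities alone, provided that they are computed locally and repeatedly. On the other hand, the number of repetitions has no countable bound, and no Borel method can replace them. Thus the gap between the existence theorems of \cite{R10,R17,R18} and an algorithm is inherent in the problem.

The negative results concern the worst case. The classes used to prove them are built for the purpose, and by Theorem~\ref{th:inf} an algorithm can still be good at infinitely many times. In the examples of Section~\ref{s:con} the construction takes finitely many steps for each $\epsilon$. It would be useful to have structural conditions on a class that bound this number. We have also not determined the exact relation between the number of steps and the number of nested limits that a method needs.

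Our notion of optimality is asymptotic. The weights in~(\ref{eq:nu}) add to the cumulative loss a constant that depends on the piece containing the true measure, and we have not tried to optimize it.

Finally, one may ask the same questions for a learner whose actions influence the environment. Our construction relies on~(\ref{eq:mix}), which combines countably many predictors at no asymptotic cost. Learners cannot be combined in this way when a single action may do irreparable harm, so a different characterization should be expected there.

\end{document}
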